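\documentclass[review]{elsarticle}

\usepackage{amssymb,latexsym,amsmath,amsthm}
\usepackage{geometry}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{DEF}{Definition}[section]
\newenvironment{Definition}{\begin{DEF}\rm}{\end{DEF}}
\newtheorem{EX}{Example}[section]
\newenvironment{Example}{\begin{EX}\rm}{\end{EX}}
\newtheorem{REM}{Remark}[section]
\newenvironment{Remark}{\begin{REM}\rm}{\end{REM}}

\begin{document}

\begin{frontmatter}

\title{A monotonicity result for the adjusted normal cone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
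The adjusted normal cone operator of a quasiconvex function is quasimonotone, and Castellani and Giuli proved that it has a globally defined upper semicontinuous base.
We ask whether the base can be chosen monotone.
The classical approach, which looks for a convex function with the same sublevel sets, fails even for analytic functions without critical points.
We show that the obstruction disappears if the base is not required to be a subdifferential.
In any Banach space, the normals whose length is the reciprocal of the slope form a monotone operator if and only if the function satisfies a descent inequality, and for smooth functions without spurious critical values this inequality can always be enforced by a change of scale.
In particular, a function on $\R^n$ with locally Lipschitz gradient is pseudoconvex if and only if, on each ball, its gradient is a pointwise positive multiple of a monotone operator.
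We also prove that the order induced by such a function is represented on each ball by a skew-symmetric concave-convex bifunction.
Monotonicity cannot be obtained in general for H\"older gradients, for maxima of two smooth functions, or for pseudomonotone maps which are not gradients.
As an application, multiobjective pseudoconvex problems are reduced to monotone ones.
\end{abstract}

\begin{keyword}
Normal operator \sep Monotone operator \sep Pseudoconvexity \sep Convexifiability \sep Saddle function \sep Quasioptimization
\end{keyword}

\end{frontmatter}

\section{Introduction}

For a quasiconvex function $f$ on a Banach space $X$, the role of the subdifferential is played by the normal cone operator $N^a$ to the adjusted sublevel sets, due to Aussel and Hadjisavvas \cite{AuHa05}.
Since its values are cones, in applications one replaces $N^a$ with a base-valued submap, and there is much freedom in this choice.
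Castellani and Giuli \cite{CaGi23} used this freedom to recover one of the two main properties of the convex subdifferential: they built a norm-to-weak$^*$ upper semicontinuous base on the whole of $X\setminus\argmin f$.
The other main property is monotonicity.
Here the known results are of the generalized kind, and so they do not depend on the base: $N^a$ is quasimonotone \cite{AuHa05}, and we refer to \cite{BiHaPi22,DePe26} for maximality and for a quasiconvex counterpart of Rockafellar's integration theorem.
Quasimonotonicity is a weak substitute, since it is lost under sums and does not give nonexpansive resolvents.

The classical way to get a monotone base is to look for a convex function with the same sublevel sets as $f$.
This is the problem of de Finetti \cite{dF49} and Fenchel \cite{Fe53}; see also \cite{CoRa17,Ka77}.
For smooth functions it can be solved under curvature conditions on the level sets, but it has no solution even for a linear fractional function.
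For this reason pseudoconvex functions are usually treated through the larger class of pseudomonotone maps \cite{Ka76}.

The aim of this paper is to show that smooth functions have a monotone base with no curvature condition at all.
The right normalization is neither the derivative $f'$ nor the unit normal $f'/\|f'\|_*$, but the inverted derivative $f'/\|f'\|_*^2$.
Theorem \ref{th:char} characterizes, without any differentiability, the quasiconvex functions for which this normalization of $N^a$ is monotone.
From it we deduce Theorem \ref{th:main}: if $f'$ is Lipschitz and the infimum is the only possible asymptotic critical value, then
$$
T=\varphi(f)\,\frac{f'}{\|f'\|_*^2}
$$
is monotone and locally Lipschitz for an explicit positive function $\varphi$.
Thus, for smooth functions, pseudomonotonicity of the gradient is monotonicity up to a positive factor (Corollary \ref{cor:pseudo}).
In Section \ref{sec:sharp} we show that the assumptions and the form of $T$ are sharp.
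Next we prove that the problem of de Finetti and Fenchel has a positive answer for all these functions once the difference $u(y)-u(x)$ of the values of a convex function is replaced by a skew-symmetric concave-convex function $\Phi(x,y)$ (Theorem \ref{th:saddle}).
We close with an application to multiobjective quasioptimization.

Pseudomonotone operators were studied up to positive factors by Hadjisavvas \cite{Ha03}.
The closest result we know is in \cite{BiHaSc03}: a map $F$ on the whole of $\R^n$ such that both $F$ and $-F$ are pseudomonotone is a positive multiple of an affine map with skew-symmetric linear part.
Skew-symmetric representations of preferences go back to Shafer \cite{Sh74}; John \cite{Jo01} considered the concave-convex ones and related them to positive rescalings which make a demand monotone.
We are not aware of an earlier proof that all smooth pseudoconvex functions fall within these classes.

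We end the introduction by fixing the notation.
Throughout, $X$ is a real Banach space with closed unit ball $B$, the norm of the dual $X^*$ is $\|\cdot\|_*$, and $D\subseteq X$ is a nonempty open convex set.
A base of a cone $N\subseteq X^*$ is a convex set $A$ whose weak$^*$ closure does not contain $0$ and such that $N=\{tx^*:t\ge0,\ x^*\in A\}$.
A set-valued map $A$ from a subset of $X$ to $X^*$ is monotone if $\langle y^*-x^*,y-x\rangle\ge0$ whenever $x^*\in A(x)$ and $y^*\in A(y)$.
A map $F:D\to X^*$ is pseudomonotone if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$, and a differentiable function $f$ is pseudoconvex if $\langle f'(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$.
Pseudoconvex functions are quasiconvex.

The slope of $f:D\to\R$ at $x$ is
$$
|\nabla f|(x)=\limsup_{y\to x}\frac{\max\{f(x)-f(y),0\}}{\|x-y\|}.
$$
It equals $\|f'(x)\|_*$ if $f$ is Fr\'echet differentiable at $x$.
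A continuous function whose slope is at most $c$ on an open convex set is $c$-Lipschitz there, as one sees from its Dini derivatives along segments.
We shall use Ekeland's principle in the following form.
\begin{Theorem}[\cite{Ek74}]\label{th:ekeland}
Let $F$ be a continuous function which is bounded below on a closed set $Y\subseteq X$.
For every $y_0\in Y$ and $\varepsilon>0$ there is $y\in Y$ such that $F(y)\le F(y_0)$ and $F(z)+\varepsilon\|z-y\|\ge F(y)$ for all $z\in Y$.
\end{Theorem}

\section{The result}

Let $f:D\to\R$ be continuous and quasiconvex, so that the sets $S_t=\{x\in D:f(x)\le t\}$ and $S^<_t=\{x\in D:f(x)<t\}$ are convex.
We put
$$
\Omega=D\setminus\argmin f,\qquad d(x,t)=\dist(x,S_t),\qquad m(x,r)=\inf_{x+rB}f,
$$
the last quantity being defined when $x+rB\subseteq D$.
\begin{Definition}
Following \cite{AuHa05}, for $x\in\Omega$ the adjusted sublevel set and the adjusted normal cone are
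\begin{eqnarray*}
S^a_f(x)&=&\{y\in S_{f(x)}:\dist(y,S^<_{f(x)})\le\dist(x,S^<_{f(x)})\},\\
N^a(x)&=&\{x^*\in X^*:\langle x^*,y-x\rangle\le0\mbox{ for all }y\in S^a_f(x)\}.
\end{eqnarray*}
\end{Definition}
Assume from now on that $0<|\nabla f|<+\infty$ on $\Omega$.
Then, for $x\in\Omega$, every point of $S_{f(x)}$ is in the closure of the open convex set $S^<_{f(x)}$.
Hence $S^a_f(x)=S_{f(x)}$, and $N^a(x)\ne\{0\}$ by the separation theorem.
Moreover
\begin{equation}\label{eq:normal}
d(z,f(x))\ge\langle u^*,z-x\rangle\qquad\mbox{for all }z\in X\mbox{ and all }u^*\in N^a(x)\mbox{ with }\|u^*\|_*=1.
\end{equation}
We are going to relate the map
$$
A(x)=\left\{x^*\in N^a(x):\|x^*\|_*=\frac1{|\nabla f|(x)}\right\},\qquad x\in\Omega,
$$
to the descent inequality
\begin{equation}\label{eq:descent}
m(x,r)\le f(x)-r\,|\nabla f|(x).
\end{equation}
Notice that a convex function satisfies the opposite inequality.
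In Euclidean spaces, (\ref{eq:descent}) and the concavity of $m(x,\cdot)$ are known ways of expressing that $f$ is superharmonic for the infinity Laplacian \cite{Cr08,CrEvGa01}.
The first part of the next lemma adapts an argument from that theory.
The second part says that the distance $d$, which is convex in the point, is concave in the level.

\begin{Lemma}\label{lem:concave}
Let $z+RB\subseteq\Omega$, let $f$ be bounded on this ball, and assume that {\rm(\ref{eq:descent})} holds whenever $x+rB\subseteq z+RB$.
Then $m(z,\cdot)$ is concave on $[0,R]$ and, for every $r\in(0,R)$,
\begin{itemize}
\item[\rm(a)] $d(z,s)=r$ if and only if $s=m(z,r)$;
\item[\rm(b)] there is $k>0$ such that $d(z,s)\le r+k\,(m(z,r)-s)$ whenever $0<d(z,s)<R$.
\end{itemize}
\end{Lemma}
{\bf Proof.}
Write $m(r)=m(z,r)$.
If this nonincreasing function is not concave, there are $r_1<r_2<r_3$ in $[0,R]$, $c\ge0$ and $\ell\in\R$ such that
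$$
m(r_2)+cr_2<\ell<m(r_1)+cr_1=m(r_3)+cr_3.
$$
Choose a unit vector $e$ and $\bar\tau\in[0,r_2]$ with $f(z+\bar\tau e)+cr_2<\ell$.
Then $\bar\tau>r_1$, and the continuous function $\tau\mapsto f(z+\tau e)+c\tau$ is larger than $\ell$ at $r_1$ and smaller than $\ell$ at $\bar\tau$.
Let $\tau_0$ be the last point of $[r_1,\bar\tau]$ where it equals $\ell$, and set $x=z+\tau_0e$.
Since $f(z+\tau e)<f(x)-c(\tau-\tau_0)$ for $\tau\in(\tau_0,\bar\tau]$, we have $|\nabla f|(x)\ge c$.
So (\ref{eq:descent}) gives
$$
m(r_3)\le m(x,r_3-\tau_0)\le f(x)-c(r_3-\tau_0)=\ell-cr_3,
$$
a contradiction.

Being concave, $m$ is continuous on $(0,R)$; it is strictly decreasing because $m(r)<m(0)$ for all $r>0$.
Therefore $z+\rho B$ meets $S_{m(r)}$ if $\rho>r$ and misses it if $\rho<r$, that is, $d(z,m(r))=r$.
Conversely, if $d(z,s)=r$ then $m(\rho)\ge s$ for $\rho<r$ and $m(\rho)\le s$ for $\rho>r$, whence $m(r)=s$.
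This proves (a).
For (b), let $-1/k$ be the right derivative of $m$ at $r$, which is finite and negative.
If $\rho=d(z,s)\in(0,R)$, then $s=m(\rho)\le m(r)-(\rho-r)/k$.
\hfill$\Box$

\begin{Theorem}\label{th:char}
Let $f:D\to\R$ be continuous and quasiconvex, with $0<|\nabla f|<+\infty$ on $\Omega$.
The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] the map $A:\Omega\rightrightarrows X^*$ is monotone;
\item[\rm(ii)] inequality {\rm(\ref{eq:descent})} holds whenever $x+rB\subseteq\Omega$;
\item[\rm(iii)] each point of $\Omega$ has a neighbourhood $U\subseteq\Omega$ such that {\rm(\ref{eq:descent})} holds whenever $x+rB\subseteq U$.
\end{itemize}
If they hold, then $A(x)$ is a weak$^*$ compact base of $N^a(x)$ for every $x\in\Omega$.
\end{Theorem}
{\bf Proof.}
(i)$\Rightarrow$(ii).
Suppose that (\ref{eq:descent}) fails for a ball $x+rB\subseteq\Omega$, and choose $c$ with $0<c<|\nabla f|(x)$ and $m(x,r)>f(x)-cr$.
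The function $F=f+c\|\cdot-x\|$ is bounded below on the ball, is larger than $F(x)$ on its boundary, and is smaller than $F(x)$ at some point near $x$.
Given $\varepsilon\in(0,c)$, Theorem \ref{th:ekeland} yields a point $y\ne x$ in the interior of the ball such that
$$
f(z)+c\|z-x\|+\varepsilon\|z-y\|\ge f(y)+c\|y-x\|\qquad\mbox{for all }z\in x+rB.
$$
It follows that $|\nabla f|(y)\le c+\varepsilon$, and that $y$ is a local, hence global, minimizer of the continuous convex function $c\|\cdot-x\|+\varepsilon\|\cdot-y\|$ on the convex set $S_{f(y)}$.
By the sum rule of convex analysis there is $y^*\in N^a(y)$ with $\|y^*\|_*\le c+\varepsilon$ and $\langle y^*,x-y\rangle\ge(c-\varepsilon)\|x-y\|$.
For any $x^*\in A(x)$, monotonicity gives
$$
\frac{c-\varepsilon}{(c+\varepsilon)^2}\,\|x-y\|\le\frac{\langle y^*,x-y\rangle}{\|y^*\|_*\,|\nabla f|(y)}\le\langle x^*,x-y\rangle\le\frac{\|x-y\|}{|\nabla f|(x)}.
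$$
Dividing by $\|x-y\|$ and letting $\varepsilon\to0$ we get $|\nabla f|(x)\le c$, a contradiction.

The implication (ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(i).
For $i=0,1$ let $x_i\in\Omega$, $t_i=f(x_i)$, $g_i=|\nabla f|(x_i)$, and let $u^*_i\in N^a(x_i)$ have norm one.
With $v=x_1-x_0$, we have to prove that
\begin{equation}\label{eq:goal}
\frac{\langle u_0^*,v\rangle}{g_0}\le\frac{\langle u_1^*,v\rangle}{g_1}.
\end{equation}
This is obvious if $\langle u_0^*,v\rangle\le0\le\langle u_1^*,v\rangle$.
So, exchanging the indices if necessary, we assume $\langle u_0^*,v\rangle>0$.
Then $f>t_0$ on $(x_0,x_1]$, and the segment $[x_0,x_1]$ lies in $\Omega$.
By compactness there is $R>0$ such that Lemma \ref{lem:concave} applies to every $z$ within distance $R$ from the segment.

Let $r<\min\{R/3,1/2\}$ be positive and small; eventually $r\to0$.
Choose $e\in B$ with $\langle u_1^*,e\rangle\ge1-r$ and put
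$$
x=x_1+re,\qquad v_r=x-x_0.
$$
As in \cite{ArSm10}, we replace $f$ by its infimum over balls of radius $r$.
For $z\in[x_0,x]$ set $t_z=m(z,r)$, so that $d(z,t_z)=r$.
Let $k_z$ be given by Lemma \ref{lem:concave}(b), let $z^*$ be a subgradient at $z$ of the Lipschitz convex function $d(\cdot,t_z)$, and define
$$
q(z)=k_z\langle z^*,v_r\rangle.
$$

{\em Step 1: $q$ is nondecreasing as $z$ moves from $x_0$ to $x$.}
Let $y,z\in[x_0,x]$ with $\|y-z\|<r$.
Then $0<d(y,t_z)<2r<R$, and so
$$
r+\langle z^*,y-z\rangle\le d(y,t_z)\le r+k_y(t_y-t_z).
$$
Thus $k_z\langle z^*,y-z\rangle\le k_yk_z(t_y-t_z)$.
Adding the same inequality with $y$ and $z$ exchanged, we obtain $\langle k_yy^*-k_zz^*,y-z\rangle\ge0$, and the claim follows.

{\em Step 2: a lower bound near $x_0$.}
The function $d(\cdot,t_0)$ vanishes at $x_0$ and, by (\ref{eq:normal}), $d(x_0+\tau v_r,t_0)\ge\tau\langle u_0^*,v_r\rangle$.
Hence there is a point $y=x_0+\tau v_r$ with
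$$
d(y,t_0)=r,\qquad 0<\tau\le r/\langle u_0^*,v_r\rangle.
$$
In particular $y\to x_0$ as $r\to0$, and $t_y=t_0$ by Lemma \ref{lem:concave}(a).
The subgradient inequality $0=d(x_0,t_0)\ge r-\tau\langle y^*,v_r\rangle$ gives $\langle y^*,v_r\rangle\ge\langle u_0^*,v_r\rangle$.
Fix $\rho\in(0,R)$ and let $s=m(x_0,\rho)$.
Since $d(y,s)\to d(x_0,s)=\rho$, for small $r$ we have $d(y,s)\le r+k_y(t_0-s)$, and therefore
$$
\liminf_{r\to0}k_y\ge\frac{\rho}{f(x_0)-m(x_0,\rho)}.
$$
Letting $\rho\to0$ and using the definition of slope, we find $\liminf_{r\to0}k_y\ge1/g_0$.
Consequently
\begin{equation}\label{eq:lower}
\liminf_{r\to0}q(y)\ge\frac{\langle u_0^*,v\rangle}{g_0}>0.
\end{equation}

{\em Step 3: an upper bound near $x_1$.}
Let $z=x-\theta v_r$ with $\theta=r/(2\|v_r\|)$, so that $\|z-x_1\|\le3r/2$.
For small $r$ the point $y$ of Step 2 precedes $z$; hence $q(z)\ge q(y)>0$.
The number $\rho=d(x_1,t_z)$ satisfies $\rho\le5r/2<R$ and
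$$
\rho\ge d(x,t_z)-r\ge\theta\langle z^*,v_r\rangle>0.
$$
By Lemma \ref{lem:concave}(a) and (\ref{eq:descent}) we have $t_z=m(x_1,\rho)\le t_1-g_1\rho$, and so
\begin{equation}\label{eq:one}
g_1\theta\langle z^*,v_r\rangle\le t_1-t_z.
\end{equation}
On the other hand $d(z,t_1)\le3r/2<R$ and, by (\ref{eq:normal}),
$$
d(z,t_1)\ge r(1-r)-\theta\langle u_1^*,v_r\rangle\ge r/2-r^2>0.
$$
Thus $d(z,t_1)\le r+k_z(t_z-t_1)$, and comparing the last two estimates we get
\begin{equation}\label{eq:two}
k_z(t_1-t_z)\le\theta\langle u_1^*,v_r\rangle+r^2.
\end{equation}
From (\ref{eq:one}) and (\ref{eq:two}),
$$
g_1q(y)\le g_1q(z)\le\langle u_1^*,v_r\rangle+2r\|v_r\|.
$$
Letting $r\to0$ and using (\ref{eq:lower}), we obtain (\ref{eq:goal}).

It remains to show that $A(x)$ is a compact base when (iii) holds.
Put $g=|\nabla f|(x)$.
For small $r$ and for $y$ near $x$, inequality (\ref{eq:descent}) gives $r|\nabla f|(y)\le f(y)-m(x,r+\|y-x\|)$.
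Letting first $y\to x$ and then $r\to0$, we see that $\limsup_{y\to x}|\nabla f|(y)\le g$.
So, given $\varepsilon\in(0,g)$, the function $f$ is $(g+\varepsilon)$-Lipschitz near $x$.
Choose a unit vector $e_\varepsilon$ and a sufficiently small $\delta>0$ with $f(x-\delta e_\varepsilon)\le f(x)-(g-\varepsilon)\delta$.
Setting $\kappa_\varepsilon=(g-\varepsilon)/(g+\varepsilon)$, we have $x-\delta e_\varepsilon+\kappa_\varepsilon\delta B\subseteq S_{f(x)}$, whence $\langle x^*,e_\varepsilon\rangle\ge\kappa_\varepsilon\|x^*\|_*$ for all $x^*\in N^a(x)$.
Since $\kappa_\varepsilon\to1$ as $\varepsilon\to0$, it follows that
$$
A(x)=\{x^*\in N^a(x):\|x^*\|_*\le1/g\mbox{ and }\langle x^*,e_\varepsilon\rangle\ge\kappa_\varepsilon/g\mbox{ for all }\varepsilon\in(0,g)\}.
$$
This set is convex and weak$^*$ compact, does not contain $0$, and generates $N^a(x)$.
\hfill$\Box$

\medskip
The operator $N^a$ does not change if $f$ is composed with a strictly increasing function $\psi$.
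In the problem of de Finetti and Fenchel one takes $\psi$ very convex and hopes that $\psi\circ f$ becomes convex.
Theorem \ref{th:char} suggests taking $\psi$ very concave instead, and this always succeeds in the following class.

\begin{Definition}
A quasiconvex function $f:D\to\R$ is {\em regular} if it is Fr\'echet differentiable, $f'$ is Lipschitz with some constant $L>0$, and
\begin{equation}\label{eq:P}
f'(x_n)\to0\mbox{ in norm and }f(x_n)\to t\in\R\quad\Longrightarrow\quad t=\inf f.
\end{equation}
\end{Definition}
Condition (\ref{eq:P}) is a uniform version of pseudoconvexity, in the spirit of the good asymptotic behaviour of \cite{AuCr89}.
For a regular function define
$$
\mu(t)=\inf_{x\in D}\left\{\|f'(x)\|_*^2+2L|f(x)-t|\right\},\qquad t>\inf f.
$$
The function $\mu$ is $2L$-Lipschitz, it is positive by (\ref{eq:P}), and $\mu(f(x))\le\|f'(x)\|_*^2$ on $\Omega$.
Let $\varphi$ be a positive solution of $\varphi'=2L\varphi/\mu$ on $(\inf f,+\infty)$.

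\begin{Theorem}\label{th:main}
Let $f:D\to\R$ be a regular quasiconvex function.
Then the operator $T:D\to X^*$ given by
$$
T(x)=\left\{
\begin{array}{ll}
\varphi(f(x))\,\dfrac{f'(x)}{\|f'(x)\|_*^2}&\mbox{if }x\notin\argmin f\\[3mm]
0&\mbox{if }x\in\argmin f
\end{array}\right.
$$
is monotone on $D$ and Lipschitz on every sublevel set, and $\{T(x)\}$ is a base of $N^a(x)$ for every $x\notin\argmin f$.
\end{Theorem}
{\bf Proof.}
Let $x\in\Omega$.
By (\ref{eq:P}) we have $f'(x)\ne0$, and $f'(x)\in N^a(x)$ by quasiconvexity.
Every $x^*\in N^a(x)$ is nonpositive on the half-space $\{v:\langle f'(x),v\rangle<0\}$, which consists of descent directions; so $x^*$ is a nonnegative multiple of $f'(x)$.
This proves the last assertion.

Let $\psi$ be a primitive of $1/\varphi$.
It is increasing, concave and of class $C^2$, with $\psi''=-2L\psi'/\mu$.
The function $h=\psi\circ f$ is quasiconvex on every open convex subset of $\Omega$, and $T=h'/\|h'\|_*^2$ on $\Omega$.
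We check that $h$ satisfies condition (iii) of Theorem \ref{th:char}.
Each point of $\Omega$ has a neighbourhood $U$ such that $\inf_Uf>\inf f$ and $4Lr\le\|f'(x)\|_*$ whenever $x+rB\subseteq U$.
For such a ball write $t=f(x)$, $g=\|f'(x)\|_*$ and $\eta=rg-Lr^2/2$.
Since $f'$ is $L$-Lipschitz,
\begin{equation}\label{eq:taylor}
f(x+v)\le f(x)+\langle f'(x),v\rangle+\frac L2\|v\|^2,
\end{equation}
and so $m(x,r)\le t-\eta$.
By Taylor's formula, for some $\theta\in(t-\eta,t)$,
$$
\inf_{x+rB}h\le\psi(t-\eta)=\psi(t)-\psi'(t)\eta-L\psi'(\theta)\frac{\eta^2}{\mu(\theta)}.
$$
Here $\psi'(\theta)\ge\psi'(t)$, $\eta\ge\frac78rg$ and $\mu(\theta)\le g^2+2Lrg\le\frac32g^2$.
Hence $\eta^2/\mu(\theta)\ge\frac{49}{96}r^2\ge r^2/2$ and
$$
\inf_{x+rB}h\le\psi(t)-\psi'(t)\left(\eta+\frac{Lr^2}2\right)=h(x)-r\|h'(x)\|_*.
$$
By Theorem \ref{th:char}, $T$ is monotone on every open convex subset of $\Omega$.

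Now let $x,y\in D$.
If $\langle T(x),y-x\rangle\le0\le\langle T(y),y-x\rangle$ there is nothing to prove, so by symmetry we may assume $\langle T(x),y-x\rangle>0$.
Then $x\in\Omega$ and $f>f(x)$ on $(x,y]$.
Thus the segment $[x,y]$ has an open convex neighbourhood contained in $\Omega$, and $\langle T(y)-T(x),y-x\rangle\ge0$.

Finally, $\varphi/\mu$ is nondecreasing, because $\log(\varphi/\mu)$ is locally Lipschitz with derivative $(2L-\mu')/\mu\ge0$ almost everywhere.
Fix $b>\inf f$ and put $c=\varphi(b)/\mu(b)$.
On $S_b$ we have $\|T\|_*\le c\|f'\|_*$, so $T$ is continuous also at the minimizers.
The map $x^*\mapsto x^*/\|x^*\|_*^2$ has pointwise Lipschitz constant at most $3/\|x^*\|_*^2$; hence, for $x\in S_b\cap\Omega$,
$$
\limsup_{y\to x}\frac{\|T(y)-T(x)\|_*}{\|y-x\|}\le\varphi'(f(x))+\frac{3L\varphi(f(x))}{\|f'(x)\|_*^2}\le5Lc.
$$
A segment in $S_b$ meets $\argmin f$ in a possibly empty closed subsegment, on which $T=0$.
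So $T$ is $5Lc$-Lipschitz on $S_b$.
\hfill$\Box$

\medskip
If $D=X$, then $T$ is maximal monotone, being monotone and continuous on the whole space.
In finite dimension, compactness makes (\ref{eq:P}) automatic and we obtain a characterization.

\begin{Corollary}\label{cor:pseudo}
Let $f$ have a locally Lipschitz gradient on an open convex set $U\subseteq\R^n$.
Then $f$ is pseudoconvex if and only if, for every bounded open convex set $D$ with $\cl D\subseteq U$, there is $\lambda:D\to(0,+\infty)$ such that $\lambda\nabla f$ is monotone on $D$.
In this case $f$ is regular on each such $D$, and $\lambda\nabla f$ can be taken Lipschitz.
\end{Corollary}
{\bf Proof.}
Let $f$ be pseudoconvex.
A sequence in $D$ along which $\nabla f$ tends to zero has a cluster point in $\cl D$, which minimizes $f$ on $U$.
So $f$ is regular and bounded on $D$, and Theorem \ref{th:main} applies; at the minimizers we take $\lambda=1$.
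Conversely, let $\langle\nabla f(x),y-x\rangle\ge0$ and choose $D$ containing $x$ and $y$.
The monotonicity of $\lambda\nabla f$ gives $\langle\nabla f(z),y-x\rangle\ge0$ for all $z\in[x,y]$, whence $f(y)\ge f(x)$.
\hfill$\Box$

\begin{Remark}
Karamardian \cite{Ka76} characterized pseudoconvexity by the pseudomonotonicity of the gradient; Corollary \ref{cor:pseudo} replaces this property with ordinary monotonicity.
The mechanism is easy to see for a $C^2$ function on $\R^n$.
Let $H$ be the Hessian and $\nu=\nabla f/\|\nabla f\|$, and split $v=w+s\nu$ with $w\perp\nu$.
The field $V=\nabla f/\|\nabla f\|^2$ satisfies
$$
\langle V'v,v\rangle=\frac{H(w,w)-s^2H(\nu,\nu)}{\|\nabla f\|^2}.
$$
The first term is nonnegative by quasiconvexity, and the second one is compensated by the factor $\varphi(f)$.
The mixed term $H(w,\nu)$, which is the obstruction in Fenchel's problem, has cancelled.
\end{Remark}

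\begin{Remark}
The proof of Theorem \ref{th:main} uses only the three properties of $\mu$ listed before its statement.
For instance, if $\|f'\|_*^2\ge2\sigma(f-\inf f)$ with $0<\sigma\le L$, we may take $\mu(t)=2\sigma(t-\inf f)$.
Then $(f-\inf f)^{L/\sigma}f'/\|f'\|_*^2$ is monotone.
Up to the exponent, this is the step of Polyak's method \cite{Po69}.
\end{Remark}

\section{Sharpness of the result}\label{sec:sharp}

A monotone base yields a monotone selection of $N^a\setminus\{0\}$, so it is enough to discuss selections.
The first example shows that the form of $T$ is forced, and that neither the Lipschitz continuity of $f'$ nor (\ref{eq:P}) can be dispensed with.

\begin{Example}\label{ex:lines}
Let $a\in C^1[-1,1]$ with $|a'|\le1/2$.
The points $P(t,\xi)=(\xi,t+a(t)\xi)$ with $|t|,|\xi|<1$ fill an open convex quadrilateral $D\subseteq\R^2$.
The formula $f(P(t,\xi))=t$ defines a pseudoconvex function on $D$ whose level sets are segments, and
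$$
\nabla f(P(t,\xi))=\frac{(-a(t),1)}{1+a'(t)\xi}.
$$
We claim that {\em $N^a\setminus\{0\}$ has a monotone selection if and only if $a'$ has locally bounded variation in $(-1,1)$, and that, outside countably many level sets, every such selection is the product of $\nabla f/\|\nabla f\|^2$ and a function of $f$.}

A selection has the form $\lambda(t,\xi)(-a(t),1)$ with $\lambda>0$.
For $t<s$ put $q=(a(s)-a(t))/(s-t)$ and $v=P(s,\eta)-P(t,\xi)$.
Then
$$
\langle(-a(t),1),v\rangle=(s-t)(1+q\eta),\qquad\langle(-a(s),1),v\rangle=(s-t)(1+q\xi).
$$
Two points on the same level give no constraint, so the selection is monotone if and only if
\begin{equation}\label{eq:lines}
\frac{\lambda(t,\xi)}{1+q\xi}\le\frac{\lambda(s,\eta)}{1+q\eta}\qquad\mbox{for all }t<s\mbox{ and all }\xi,\eta.
\end{equation}
Assume (\ref{eq:lines}).
The choice $\xi=\eta$ shows that each $\lambda(\cdot,\xi)$ is nondecreasing.
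Approaching a continuity point $t$ of $\lambda(\cdot,0)$ from both sides, we obtain
\begin{equation}\label{eq:forced}
\lambda(t,\xi)=\lambda(t,0)(1+a'(t)\xi)\qquad\mbox{for all }\xi,
\end{equation}
which is the asserted form.
Moreover, the continuous function $1+a'/2$ agrees with $\lambda(\cdot,1/2)/\lambda(\cdot,0)$ outside a countable set, so it has locally bounded variation.
Conversely, suppose that $W(s)-W(t)$ is the variation of $a'$ on $[t,s]$, and put $\lambda(t,\xi)=e^{2W(t)}(1+a'(t)\xi)$.
Then (\ref{eq:lines}) holds, because $q$ is a value of $a'$ on $[t,s]$ and $p\mapsto\log(1+p\xi)$ is $2$-Lipschitz on $[-1/2,1/2]$.
This proves the claim.
Three choices of $a$ are of interest.
\begin{itemize}
\item If $a(t)=t/2$, then $f(x)=x_2/(1+x_1/2)$ is regular.
No strictly increasing $\psi$ makes $\psi\circ f$ convex, since the gradient of $\psi\circ f$ would violate (\ref{eq:forced}).
\item If $a'(t)=\sum_{k\ge2}2^{-k}\cos(2^kt)$, a nowhere differentiable Weierstrass function, then $\nabla f$ is H\"older continuous of every exponent less than one and bounded away from zero, but there is no monotone base.
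\item If $a'(t)=\frac t2\sin\frac1t$, there is again no monotone base.
The function $f^3$ has the same normal operator as $f$, and its gradient is Lipschitz because the Hessian of $f$ is $O(1/|f|)$.
It fails only condition (\ref{eq:P}).
\end{itemize}
\end{Example}

The second example shows that, at the level of generality of \cite{CaGi23}, the upper semicontinuous base cannot be made monotone, even for a maximum of two analytic functions.

\begin{Example}
Let $f(x)=\max\{x_1/x_3,x_2\}$ on $D=\{x\in\R^3:x_3>0\}$, and suppose that $T$ is a monotone selection of $N^a\setminus\{0\}$.
Write $T(x)=\lambda(x)(1,0,-f(x))$ where $x_1/x_3>x_2$, and $T(x)=\nu(x)(0,1,0)$ where $x_1/x_3<x_2$; the coefficients $\lambda$ and $\nu$ are positive.
If $f(x)<f(y)$ and both points lie in the first region, or both lie in the second, monotonicity gives respectively
\begin{equation}\label{eq:regions}
\lambda(x)/x_3\le\lambda(y)/y_3,\qquad\nu(x)\le\nu(y).
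\end{equation}
For a positive integer $n$, let $\eta=1/(4n)$, $P(t,c)=(tc,t-\eta/5,c)$ and $Q(t,c)=((t-\eta/5)c,t,c)$.
These points are at level $t$ and lie in the first and in the second region, respectively.
Monotonicity also gives
$$
\tfrac23\,c\,\lambda(P(t,c))\le\nu(Q(t+\eta,c)),\qquad\tfrac23\,\nu(Q(t,c))\le c\,\lambda(P(t+\eta,c)).
$$
Along the chain $P(t,2)$, $Q(t+\eta,2)$, $Q(t+2\eta,1)$, $P(t+3\eta,1)$, $P(t+4\eta,2)$ we find that $\lambda(P(t+4\eta,2))\ge\frac{16}9\lambda(P(t,2))$.
Hence $\lambda(P(1,2))\ge(16/9)^n\lambda(P(0,2))$ and, by (\ref{eq:regions}),
$$
\lambda(2,0,1)\ge(16/9)^n\,\lambda(-1,-2,1).
$$
This is impossible for large $n$.
\end{Example}

The last example shows that Corollary \ref{cor:pseudo} is a fact about gradients, and not about smooth pseudomonotone maps in general.

\begin{Example}
On the open unit disc of $\R^2$ let $F(x)=Jx+h(x)x$, where $Jx=(-x_2,x_1)$ and $h(x)=x_1^2x_2^2$.
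For $v\ne0$ consider
$$
p(\tau)=\langle F(x+\tau v),v\rangle=\langle Jx,v\rangle+h(x+\tau v)\langle x+\tau v,v\rangle.
$$
If the line $x+\R v$ contains the origin, then $p$ is nondecreasing.
Otherwise $\langle Jx,v\rangle\ne0$.
In this case, if $p(0)=0$, then $h(x)>0$ and $v=c(x-h(x)Jx)$ for some $c\ne0$, so that
$$
p'(0)=c^2\|x\|^2h(x)\left[5+h(x)^2-2x_1x_2(x_1^2-x_2^2)\right]>0.
$$
Since $x$ is any point of the line, $p$ stays nonnegative once it is nonnegative.
Thus $F$ is pseudomonotone.
Now let $\rho=1/4$, $P=(3\rho,0)$ and $Q=(\rho,\rho)$.
If $\lambda F$ were monotone with $\lambda>0$, the pairs $(P,Q)$ and $(Q,JP)$ would give
$$
3\rho^2\lambda(P)\le(3\rho^2-\rho^6)\lambda(Q),\qquad(3\rho^2+\rho^6)\lambda(Q)\le3\rho^2\lambda(JP).
$$
So $\lambda(P)<\lambda(JP)$.
Since $F$ commutes with $J$, repeating the argument four times leads to $\lambda(P)<\lambda(P)$.
\end{Example}

We do not know a geometric description of all the nonsmooth quasiconvex functions which have some monotone base; Theorem \ref{th:char} settles the question for the base $A$.

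\section{A representation theorem}

If a convex function $u$ has the same sublevel sets as $f$, then $\Phi(x,y)=u(y)-u(x)$ is skew-symmetric, concave in $x$, convex in $y$, and has the sign of $f(y)-f(x)$.
By Example \ref{ex:lines} such a $u$ may not exist.
We now show that such a $\Phi$ always does.
Krauss \cite{Kr85} associated skew-symmetric saddle functions with maximal monotone operators, but here the sign has to be controlled at every pair of points.
We therefore argue directly, using the same normalization as in Theorem \ref{th:main}.

\begin{Theorem}\label{th:saddle}
Let $f:D\to\R$ be a regular quasiconvex function, and let $C$ be a bounded open convex set with $C+rB\subseteq D$ for some $r>0$.
Then there is a bounded and locally Lipschitz function $\Phi:C\times C\to\R$, concave in the first variable and convex in the second, such that for all $x,y\in C$
$$
\Phi(x,y)=-\Phi(y,x)\qquad\mbox{and}\qquad\Phi(x,y)\ge0\iff f(x)\le f(y).
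$$
\end{Theorem}
{\bf Proof.}
Put $g=\|f'\|_*$ and note that $f$ and $g$ are bounded on $C$.
If $C\cap\Omega$ is empty we take $\Phi=0$.
Otherwise $I=f(C\cap\Omega)$ is a bounded interval with no least element.
For $t\in I$ and $y\in C$ define
\begin{eqnarray*}
\gamma(t)&=&\inf\{g(x):x\in C,\ f(x)\ge t\},\\
\ell_t(y)&=&\sup\left\{\frac{\langle f'(z),y-z\rangle}{g(z)}:z\in C,\ f(z)=t\right\}.
\end{eqnarray*}
The function $\gamma$ is nondecreasing, and it is positive by (\ref{eq:P}).
The function $\ell_t$ is convex and $|\ell_t|\le\diam C$.
Since $f'(z)$ is normal to $S_t$ at $z$,
\begin{equation}\label{eq:ell}
\ell_t(y)\le\rho\ \mbox{ if }y+\rho B\mbox{ meets }S_t,\qquad\ell_t(y)\le-\rho\ \mbox{ if }y+\rho B\subseteq S_t.
\end{equation}
In particular $\ell_t(y)\le0$ if $f(y)\le t$, with equality if $f(y)=t$.
If $f(y)>t$, choose $y'\in C$ with $f(y')<t$ and $z\in(y',y)$ with $f(z)=t$.
As $y'$ is interior to $S_t$, we have $\langle f'(z),y'-z\rangle<0$, and so $\ell_t(y)>0$.

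The first step is to find a nonincreasing function $M:I\to(0,+\infty)$ such that
\begin{equation}\label{eq:key}
g(y)\,\ell_t(y)\le-\big(1+M(t)(s-t)\big)\,g(x)\,\ell_s(x)
\end{equation}
whenever $x,y\in C\cap\Omega$ and $t=f(x)<s=f(y)$.
Put
$$
\delta=s-t,\qquad\kappa=\frac L{\gamma(t)^2},\qquad\delta_0=\min\left\{\frac1{4\kappa},\frac{r\gamma(t)}2\right\},\qquad\delta_1=\min\{\delta,\delta_0\}.
$$
The radius $\rho=\delta_1/((1+\kappa\delta_1)g(x))$ is at most $r$, and by (\ref{eq:taylor})
$$
\sup_{x+\rho B}f\le t+\frac{\delta_1}{1+\kappa\delta_1}+\frac{\kappa\delta_1^2}{2(1+\kappa\delta_1)^2}\le t+\delta_1\le s.
$$
Thus (\ref{eq:ell}) gives
$$
-g(x)\,\ell_s(x)\ge\frac{\delta_1}{1+\kappa\delta_1}.
$$
If $\delta\le\delta_0$, the radius $\rho'=\delta(1+2\kappa\delta)/g(y)$ is also at most $r$, and by (\ref{eq:taylor})
$$
m(y,\rho')\le s-\delta(1+2\kappa\delta)+\frac\kappa2\,\delta^2(1+2\kappa\delta)^2<t.
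$$
So $g(y)\ell_t(y)\le\delta(1+2\kappa\delta)$.
Since $(1+2\kappa\delta)(1+\kappa\delta)\le1+4\kappa\delta$, inequality (\ref{eq:key}) holds in this case as soon as $M(t)\ge4\kappa$.
If $\delta>\delta_0$, then $-g(x)\ell_s(x)\ge\delta_0/2$, while $g(y)\ell_t(y)$ is at most $\Gamma=\diam C\cdot\sup_Cg$.
Hence we can take $M(t)=\max\{4\kappa,2\Gamma/\delta_0^2\}$.

The second step is the construction of a monotone bifunction.
The function
$$
\nu(t)=\inf_{\tau\in I}\left\{\frac1{M(\tau)}+|t-\tau|\right\}
$$
is $1$-Lipschitz and $\nu\le1/M$.
If $t'<t$ are in $I$, then $\nu\ge\min\{1/M(t'),t-t'\}>0$ on $I\cap[t,+\infty)$.
So we may define
$$
\chi(t)=\gamma(t)\exp\left(-\int_t^{\sup I}\frac{d\tau}{\nu(\tau)}\right)>0,\qquad t\in I.
$$
From $\nu(\tau)\le1/M(t)+\tau-t$ for $\tau\ge t$ we obtain
\begin{equation}\label{eq:chi}
\chi(s)\ge\big(1+M(t)(s-t)\big)\,\chi(t)\qquad\mbox{for }t<s\mbox{ in }I.
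\end{equation}
For $x,y\in C$ set
$$
G(x,y)=\frac{\chi(f(x))}{g(x)}\,\ell_{f(x)}(y)\quad\mbox{if }x\in\Omega,\qquad G(x,y)=0\quad\mbox{if }x\in\argmin f.
$$
Then $G$ is convex in $y$ and $|G|\le\diam C$.
Moreover $G(x,y)+G(y,x)\le0$.
This follows from (\ref{eq:key}) and (\ref{eq:chi}) if $x,y\in\Omega$ are at different levels, and from the sign of $\ell_t$ in the remaining cases.

In the last step we pass to the concave envelope in the first variable,
$$
\widehat G(x,y)=\sup\sum_i\lambda_iG(x_i,y),
$$
where the supremum is over all representations $x=\sum_i\lambda_ix_i$ as a finite convex combination of points of $C$.
This function is concave in $x$, and it is convex in $y$ as a supremum of convex functions.
Since $-G(y,\cdot)$ is a concave majorant of $G(\cdot,y)$, we have $G(x,y)\le\widehat G(x,y)\le-G(y,x)$.
Therefore
$$
\Phi(x,y)=\tfrac12\big(\widehat G(x,y)-\widehat G(y,x)\big)
$$
is skew-symmetric and concave-convex, and $G(x,y)\le\Phi(x,y)\le-G(y,x)$.
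Being bounded and concave-convex on an open set, $\Phi$ is locally Lipschitz.

If $f(x)\le f(y)$, then $\Phi(x,y)\ge G(x,y)\ge0$.
If $f(x)<f(y)$, consider the concave function $\Phi(\cdot,y)$ on the open convex set $C\cap S^<_{f(y)}$.
It is nonnegative, and it is positive at the points which belong to $\Omega$; there are such points near $y$.
Hence it is positive on the whole set.
So $\Phi(y,x)=-\Phi(x,y)<0$, and the equivalence is proved.
\hfill$\Box$

\begin{Remark}
By Corollary \ref{cor:pseudo}, Theorem \ref{th:saddle} applies to every pseudoconvex function with locally Lipschitz gradient on an open convex set $U\subseteq\R^n$, and to every bounded open convex $C$ with $\cl C\subseteq U$.
The minimizers of $f$ on an arbitrary subset of $C$ are then the solutions of a monotone equilibrium problem in the sense of \cite{BlOe94}, with a bifunction which does not depend on the subset.

If $-f$ is read as a utility function, the theorem says that the smooth convex preferences belong to John's model \cite{Jo01}, whether or not they have a concave utility.
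Extending $\Phi$ bilinearly to finitely supported lotteries gives a skew-symmetric bilinear utility in the sense of Fishburn \cite{Fi82}.
By Jensen's inequality it is risk averse: the mean of a lottery is at least as good as the lottery.
An expected utility with this property exists only if $f$ is convexifiable.
\end{Remark}

\section{An application}

A sum of pseudoconvex functions need not be quasiconvex, and for this reason the weighted sum method breaks down in generalized convexity.
Monotone operators can be added, and so Theorem \ref{th:main} restores the method.

Let $f_1,\dots,f_p:D\to\R$, let $C\subseteq D$ be nonempty, and let $K:C\rightrightarrows C$ have convex values.
The multiobjective quasioptimization problem asks for a point
$$
x\in K(x)\quad\mbox{such that no }y\in K(x)\mbox{ satisfies }f_i(y)<f_i(x)\mbox{ for all }i.
$$
For $p=1$ this is the problem studied in \cite{CaGi23}, and for $K\equiv C$ its solutions are the weakly efficient points of $C$.
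When the functions $f_i$ are regular, let $T_i$ be the operators given by Theorem \ref{th:main}, and put $T_w=\sum_iw_iT_i$ for $w$ in the unit simplex $\Delta$ of $\R^p$.
Each $T_w$ is monotone and locally Lipschitz, and it does not depend on $C$ or $K$.

\begin{Theorem}\label{th:multi}
Let $f_1,\dots,f_p$ be regular quasiconvex functions.
\begin{itemize}
\item[\rm(a)] A point $x\in K(x)$ solves the multiobjective quasioptimization problem if and only if, for some $w\in\Delta$,
\begin{equation}\label{eq:qvi}
\langle T_w(x),y-x\rangle\ge0\qquad\mbox{for all }y\in K(x).
\end{equation}
\item[\rm(b)] Let $X$ be a Hilbert space, and let $K\equiv C$ with $C$ closed, bounded and convex, having normal cone $N_C$.
For every $w\in\Delta$, the solutions of {\rm(\ref{eq:qvi})} form a nonempty closed convex set $E_w$.
It is the fixed point set of the firmly nonexpansive map $R_w=(\mathrm{Id}+T_w+N_C)^{-1}:X\to C$, whose iterates converge weakly to a point of $E_w$ from every starting point.
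If $p=1$, then $R_w(x)$ is the metric projection of $x$ onto $\{y\in C:f_1(y)\le f_1(R_w(x))\}$.
\end{itemize}
\end{Theorem}
{\bf Proof.}
If $x$ minimizes some $f_i$ on $D$, then $T_i(x)=0$ and both conditions in (a) hold.
Otherwise each $T_i(x)$ is a positive multiple of $f_i'(x)\ne0$.
If $f_i(y)<f_i(x)$, then $y$ is interior to the sublevel set of $f_i$ at $x$, and $\langle T_i(x),y-x\rangle<0$.
Conversely, if $y\in K(x)$ and $\langle T_i(x),y-x\rangle<0$ for all $i$, then the points of $(x,y]$ close to $x$ belong to $K(x)$ and improve all the objectives.
Thus $x$ is a solution if and only if the convex set
$$
\big\{\big(\langle T_i(x),y-x\rangle\big)_{i=1}^p:y\in K(x)\big\}
$$
misses the open negative orthant of $\R^p$.
By the separation theorem, this is equivalent to (\ref{eq:qvi}) for some $w\in\Delta$.

In (b), the sum of $N_C$ and of a continuous monotone operator on $C$ is maximal monotone \cite[Theorem 3]{Ro70}.
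A maximal monotone operator with bounded domain has a nonempty closed convex set of zeros.
Its resolvent is everywhere defined and firmly nonexpansive, has these zeros as fixed points, and its iterates converge weakly to one of them \cite{Ro76}.
Finally, if $p=1$ and $z=R_w(x)$, then $x-z\in T_1(z)+N_C(z)$, so $x-z$ is normal at $z$ to the convex set $\{y\in C:f_1(y)\le f_1(z)\}$.
\hfill$\Box$

\medskip
The reformulation of quasioptimization in \cite{CaGi23} needs no smoothness, and it leads to a quasivariational inequality with a set-valued quasimonotone operator.
For regular objectives, Theorem \ref{th:multi} gives a single-valued monotone operator, and it does so for any finite number of objectives.

\end{document}
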